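\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathfrak{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Dimension of the controlled free boundary]{Dimension of the Free Boundary in the Controlled Two-Phase Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the free boundary of the two-phase membrane problem in $\R^n$, $n\ge2$, can be made by a measurable control acting in the coefficients. If the control keeps a positive distance from the bounds of the admissible set, however small, the free boundary has dimension at most $n-1/4$. For sign-changing data on a connected domain, either all such controls produce a $C^1$ hypersurface, or the supremum of the Hausdorff dimensions they produce is a constant $\dd_n$ independent of the data. We identify $\dd_n$ with a value of the universal dimension spectrum of harmonic measure and show that $n-2/3\le\dd_n\le n-1/4$. In the plane $\dd_2\le1+2\gamma$, where $\gamma$ is Littlewood's exponent, so a recent theorem of Binder, Ivrii, Prause and Smirnov gives $\dd_2<3/2$. Without the positive distance, the free boundary can have positive measure.
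\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Notation}
The following conventions are in force.
\begin{itemize}
\item $\Omega$ is a bounded, connected, smooth open set in $\R^n$, $n\ge2$.
\item $f_\pm$ are measurable functions lying between positive constants, and $F=f_++f_-$.
\item $g\in W^{1,p}(\Omega)$, $n<p<\infty$, takes both signs on $\partial\Omega$.
\item $u^\pm=\max(\pm u,0)$, and $\Gamma(u)=(\partial\{u>0\}\cup\partial\{u<0\})\cap\Omega$ is the free boundary.
\item $B_r(x)$ is an open ball, $B_r=B_r(0)$, and $\dim_H$ is Hausdorff dimension.
\item $\Phi(x)=|x|^{2-n}$ if $n\ge3$, and $\Phi(x)=\log(1/|x|)$ if $n=2$.
\end{itemize}

\bigskip

The regularity theory of a free boundary usually starts from some smoothness of the coefficients. A controller who chooses the coefficients has no reason to provide it. For example, let $u$ be the deviation of a temperature from its prescribed value, with coolers working where $u>0$ and heaters where $u<0$. Their power can be set independently at every point, within fixed limits. We want to know how large the set where the devices switch can become.

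For constant positive coefficients, the free boundary has dimension at most $n-1$. This is due to Caffarelli \cite{Ca} for one phase and to Weiss \cite{We} for two. Branch points are studied in \cite{SUW} for Lipschitz coefficients and in \cite{LSE} for H\"older coefficients; see also \cite{PSU}. Blank \cite{Bl} treats continuous coefficients in the one-phase case, and \cite{MOR} is a recent application of his theory to a dimension bound.

For a measurable coefficient between two positive constants, the best general bound we know of comes from the porosity of the one-phase free boundary, proved by Karp, Kilpel\"ainen, Petrosyan and Shahgholian \cite{KKPS}. It gives a dimension below $n$, by an amount which tends to zero as the ratio of the two constants grows.

In the control problem of Bozorgnia and Kungurtsev \cite{BK}, this ratio is at the disposal of the controller and is unbounded. Their state $u=T(\phi)$ solves
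\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\Delta u=(f_+-\phi)\chi_{\{u>0\}}-(f_-+\phi)\chi_{\{u<0\}}&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega,
\end{array}\right.
\end{equation}
and the control ranges over
\[
U_{ad}=\{\phi\in L^2(\Omega):-f_-\le\phi\le f_+\}.
\]
They minimize a tracking functional over $U_{ad}$. Here we study the free boundaries which these controls produce. We call $\phi$ \emph{strictly admissible}, and write $\phi\in U_{ad}^\circ$, if $-f_-+\delta\le\phi\le f_+-\delta$ for some $\delta>0$, which may depend on $\phi$.

\smallskip
\noindent\textbf{Problem (D).} Find $\sup\{\dim_H\Gamma(T(\phi)):\phi\in U_{ad}^\circ\}$.
\smallskip

The answer involves harmonic measure. For a bounded domain $D\subset\R^n$ with harmonic measure $\omega$, put
\begin{equation}\label{dn}
E(D)=\Big\{x\in\partial D:\liminf_{r\to0}\frac{\log\omega(B_r(x))}{\log r}\le n\Big\},
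\qquad \dd_n=\sup_D\dim_HE(D).
\end{equation}
Thus $\dd_n$ is the value at the exponent $n$ of the one-sided universal dimension spectrum of harmonic measure; compare \cite{Mak}. We prove the following.
\begin{itemize}
\item[a)] For every $\phi\in U^\circ_{ad}$, the $r$-neighborhood of the free boundary locally has volume $O(r^{1/4})$. The exponent does not depend on $\delta$, on the data or on $n$ (Theorem \ref{tube}).
\item[b)] Either every $\phi\in U^\circ_{ad}$ gives a $C^1$ hypersurface, or the value of Problem (D) is exactly $\dd_n$. In the second case, which includes all sufficiently small $g$, some $\phi\in U_{ad}$ gives a free boundary of positive measure (Theorem \ref{main}).
\item[c)] We have $n-2/3\le\dd_n\le n-1/4$ and $\dd_2\le1+2\gamma$, where $\gamma$ is Littlewood's exponent. With \cite{BS,BIPS} this gives $4/3\le\dd_2<3/2$ (Theorem \ref{bounds}).
\end{itemize}

Bourgain \cite{Bo} showed that harmonic measure is carried by a set of dimension less than $n$, and gaps independent of $n$ have recently been found \cite{X1,X2}. We do not improve those gaps. They concern almost every point for $\omega$, whereas a bound for $\dd_n$ must also cover the $\omega$-null parts of $E(D)$.

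Section 2 collects preliminary facts. Section 3 deduces a) from an estimate for powers of subharmonic functions. In Section 4 we build self-similar solutions and prove c). In Section 5 we insert these solutions into a given state and prove b).

\section{Background and Problem Setting}

\subsection{The state equation}
The state $T(\phi)$ is the unique minimizer of the convex functional
\[
\int_\Omega\Big(\frac12|\nabla v|^2+(f_+-\phi)v^++(f_-+\phi)v^-\Big)dx
\]
with boundary values $g$, and the only solution of \eqref{state} in $H^1(\Omega)$. It lies in $W^{2,p}_{loc}\subset C^1$. We often use that $\Delta u=0$ a.e.\ in $\{u=0\}$ for $u\in W^{2,p}_{loc}$. The first lemma describes the reachable states.

\begin{lemma}\label{reach}
Let $u\in H^1(\Omega)\cap W^{2,p}_{loc}(\Omega)$ with $u=g$ on $\partial\Omega$. Then $u\in T(U_{ad})$ if and only if
\begin{equation}\label{range}
\delta\le\sgn(u)\,\Delta u\le F-\delta\quad\text{a.e.\ in }\{u\ne0\}
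\end{equation}
holds with $\delta=0$, and $u\in T(U_{ad}^\circ)$ if and only if it holds with some $\delta>0$.
\end{lemma}
\begin{proof}
Necessity is read off from \eqref{state}. Conversely, take $\phi=f_+-\Delta u$ in $\{u>0\}$, $\phi=-f_--\Delta u$ in $\{u<0\}$, and $\phi=0$ in $\{u=0\}$.
\end{proof}

For $0<\delta\le\Lambda$, let $\mathcal S(\delta,\Lambda)$ be the class of $u\in W^{2,p}_{loc}(\Omega)$ such that $\delta\le\sgn(u)\Delta u\le\Lambda$ a.e.\ in $\{u\ne0\}$. Every element of $T(U^\circ_{ad})$ belongs to such a class. Part (b) of the next lemma extends the growth estimate of \cite{We} to measurable coefficients.

\begin{lemma}\label{growth}
Let $u\in\mathcal S(\delta,\Lambda)$.
\begin{itemize}
\item[(a)] The function $|u|$ is subharmonic. If $x_0\in\overline{\{u\ne0\}}$ and $B_r(x_0)\Subset\Omega$, then $\sup_{B_r(x_0)}|u|\ge\delta r^2/(2n)$.
\item[(b)] If $0\in\Omega$ and $u(0)=|\nabla u(0)|=0$, there are $C_0,r_0>0$ such that $|u(x)|\le C_0|x|^2$ and $|\nabla u(x)|\le C_0|x|$ in $B_{r_0}\Subset\Omega$.
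\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $|u|$ is continuous, nonnegative, and subharmonic where it is positive, hence subharmonic. If $u(y)\ne0$, then $|u|-\delta|x-y|^2/(2n)$ is subharmonic in $\{u\ne0\}\cap B_r(y)$ and positive at $y$. It is therefore positive somewhere on $\partial B_r(y)$. Let $y\to x_0$.

(b) Put $u_r(x)=r^{-2}u(rx)$ and $H(r)=\int_{\partial B_1}u_r^2$. Then
\[
\frac r2H'(r)=\int_{B_1}\big(|\nabla u_r|^2+u_r\Delta u_r\big)dx-2H(r).
\]
Let $h$ be the harmonic function equal to $u_r$ on $\partial B_1$, and let $a_k$ be the $L^2(\partial B_1)$ norm of its homogeneous part of degree $k$. We have $\|u_r-h\|_{C^1(B_1)}\le C$, with $C$ independent of $r$, so $a_0+a_1\le C$. Moreover $H=\sum a_k^2$ and
\[
\int_{B_1}|\nabla u_r|^2\ge\sum_k ka_k^2,\qquad
\int_{B_1}u_r\Delta u_r\ge\delta\int_{B_1}|h|-C\ge c\,a_2-C.
\]
Hence $\frac r2H'\ge\sum_{k\ge3}a_k^2+c\,a_2-C$, which is positive whenever $H$ exceeds a fixed constant. So $H$ stays bounded as $r\to0$. Then $h$, and with it $u_r$, stays bounded in $C^1(B_{1/2})$.
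\end{proof}

The following multiplier will be used to change the amplitude of a solution.

\begin{lemma}\label{slow}
For $\kappa>0$ there is $N=N(n,\kappa)\ge1$ with the following property. If $\rho,b>0$ and $|\log b|\ge1$, there is a smooth function $m$ with values between $1$ and $b$ such that $m=1$ for $|x|\ge\rho$, $m=b$ for $|x|\le\rho e^{-N|\log b|}$, and
\[
|x||\nabla m|+|x|^2|\Delta m|\le\kappa m.
\]
\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
\[
\log m=\vartheta\Big(\frac{\log(\rho/|x|)}{N|\log b|}\Big)\log b .
\]
The first two derivatives of $\log m$ with respect to $\log|x|$ are $O(1/N)$.
\end{proof}

\subsection{Zeros of order at most two}
For a nonnegative subharmonic function $v$ on an open subset of $\R^n$, define the Borel set
\[
Z(v)=\Big\{x:\ v(x)=0,\ \ \liminf_{r\to0}\frac{\log\sup_{B_r(x)}v}{\log r}\le2\Big\}.
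\]
By Lemma \ref{growth}(a),
\begin{equation}\label{incl}
\Gamma(u)\subset Z(|u|)\qquad\text{for }u\in\mathcal S(\delta,\Lambda).
\end{equation}

Consider finitely many maps $S_j(x)=x_j+\ell_jx$, $\ell_j>0$, such that the balls $S_j(\overline B_2)$ are disjoint and lie in $B_1$. Let $K=\bigcup_jS_j(K)$ be their attractor. By Moran's formula, $\dim_HK\ge d$ if $\sum\ell_j^d\ge1$; see \cite{Mat}. A \emph{profile} is a nonnegative function $W$ on $\R^n$ with bounded second derivatives such that, for some such maps and some $c>0$,
\[
\{W=0\}=K,\qquad \Delta W\ge c\ \text{ a.e.},
\]
\[
W=|x|^2\ \text{ outside }B_1,\qquad W\circ S_j=\ell_j^2\,W\ \text{ in }B_2.
\]
A profile belongs to some class $\mathcal S(\delta,\Lambda)$ in $B_2$, and its free boundary is $K$.

\subsection{Results quoted from function theory}\label{quoted}
The next three facts are used only in Theorem \ref{bounds}. Here $\mathbb D$ is the unit disc.

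(F1) There are a Jordan domain $D$ and a conformal map $f$ of $\mathbb D$ onto $D$ such that
\[
\dim_H\Big\{f(\xi):\ |\xi|=1,\ \lim_{t\to0}\frac{\log|f'((1-t)\xi)|}{\log(1/t)}=\frac12\Big\}=\frac43 .
\]
Almost surely, one side of a chordal SLE$_4$ curve is such a domain. This is the theorem of Gwynne, Miller and Sun \cite[Theorem 1.1]{GMS} with $\kappa=4$ and $s=1/2$.

(F2) If $\varphi$ is subharmonic and Lipschitz in $\mathbb C$, there is an entire function $U$ with $U(0)=e^{\varphi(0)}$ and $|U(\zeta)|\le C(1+|\zeta|)^3e^{\varphi(\zeta)}$, where $C$ depends only on the Lipschitz constant. This is H\"ormander's extension theorem \cite[Theorem 4.4.3]{Ho} for the subspace $\{0\}$, followed by the mean value inequality.

(F3) Littlewood's exponent $\gamma$ is the infimum of the numbers $\gamma'$ for which there is $C$ such that
\[
\int_{\mathbb D}\frac{|Q'|}{1+|Q|^2}\,dx\le C(\deg Q)^{\gamma'}
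\]
for all nonconstant polynomials $Q$. Beliaev and Smirnov \cite{BS} identify $\gamma$ with the value $B_b(1)$ of the universal integral means spectrum of bounded univalent functions. The recent preprint of Binder, Ivrii, Prause and Smirnov \cite{BIPS} proves $B_b(1)<1/4$, and hence $\gamma<1/4$.

\section{Properties of the State and of its Free Boundary}

We begin with an estimate which uses only subharmonicity. In particular, it applies to $|T(\phi)|$ for every $\phi\in U_{ad}$. We touch $\log v$ by paraboloids and apply the area formula, as in the Alexandrov--Bakelman--Pucci arguments of \cite{Cab,Sa}, and then integrate over the opening of the paraboloids.

\begin{theorem}\label{BV}
Let $v$ be subharmonic in $B_2$ with $0\le v\le1$. Then $v^{3/8}$ has bounded variation in $B_{1/2}$, and $|Dv^{3/8}|(B_{1/2})\le C(n)$.
\end{theorem}
\begin{proof}
By mollification, addition of a small constant and lower semicontinuity of the variation, we may assume that $v$ is smooth and $0<v\le1$ near $\overline B_1$. Put $\beta=3/8$, $\psi=\log v$ and $P=|\nabla\psi|^2$. Subharmonicity means that $-\Delta\psi\le P$. For $x\in B_1$ and $0<t\le t_0=1/200$, let
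\[
w(x,t)=\max_{y\in\overline B_1}\exp\Big(\beta\psi(y)-\beta\frac{|x-y|^2}{4t}\Big).
\]
This function is locally Lipschitz and at most $1$. Since $\psi$ is Lipschitz, $w=v^\beta+O(t)$, with a constant depending on $v$. Fix $\eta\in C_c^\infty(B_{3/4})$ with $0\le\eta\le1$ and $\eta=1$ in $B_{1/2}$, and set
\[
I(t)=\int\eta(x)w(x,t)\,dx,\qquad I(0)=\int\eta\,v^\beta dx.
\]

Suppose that $x\in B_{3/4}$ and that $\partial_tw(x,t)$ exists. Let $y$ be a maximizer and $z=|x-y|^2/(4t)$. The competitor $y$ touches $w(x,\cdot)$ from below at $t$, so $t\,\partial_tw=\beta zw$. Thus
\begin{equation}\label{env}
w-2t\,\partial_tw=(1-2\beta z)\,e^{-\beta z}\,v(y)^\beta .
\end{equation}
If this is positive, then $z<4/3$, so $|x-y|<1/4$ and $y$ is an interior maximum. In that case
\[
x=X_t(y):=y-2t\nabla\psi(y),\qquad z=tP(y),\qquad DX_t(y)\ge0.
\]
Wherever the symmetric matrix $DX_t$ is nonnegative, the inequality $\lambda\le e^{\lambda-1}$ for its eigenvalues gives
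\[
0\le\det DX_t\le e^{-2t\Delta\psi}\le e^{2tP}.
\]
We multiply \eqref{env} by $\eta(x)$, keep the positive part, and apply the area formula to $X_t$ on $\{y\in B_1:DX_t(y)\ge0\}$. For a.e.\ $t$ this yields
\[
I-2tI'\le\int_{B_1}\eta(X_t)\,v^\beta\,\Psi(tP)\,dy,\qquad \Psi(z)=(1-2\beta z)^+e^{(2-\beta)z}.
\]
Since $\eta(X_t)\le\eta+Ct\sqrt P$, it follows that
\[
2\frac d{dt}\,\frac{I(t)-I(0)}{\sqrt t}\ge
\int_{B_1}v^\beta\Big(\eta\,\frac{1-\Psi(tP)}{t^{3/2}}-C\,\frac{\sqrt P\,\Psi(tP)}{\sqrt t}\Big)dy .
\]

Integrate over $0<t<t_0$ and substitute $z=tP(y)$ where $P(y)>0$. Fubini's theorem applies because $1-\Psi(z)=O(z)$. There is no contribution from $t=0$, since $I(t)-I(0)=O(t)$, so the left side is at most $C(n)$. The last term on the right is bounded in absolute value by $C\int_0^\infty z^{-1/2}\Psi\,dz$. As $\Psi\ge0$,
\[
\int_0^{t_0}\frac{1-\Psi(tP)}{t^{3/2}}\,dt\ge J\sqrt P-\frac2{\sqrt{t_0}},\qquad
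J=\int_0^\infty\frac{1-\Psi(z)}{z^{3/2}}\,dz .
\]
Because $v^\beta\sqrt P=|\nabla v^\beta|/\beta$, we arrive at $J\int\eta|\nabla v^\beta|\le C(n)$.

It remains to check that $J>0$. With $z=4s/3$ and $a=13/6$ we have $\Psi=(1-s)^+e^{as}$. Expanding the exponential,
\[
\sqrt{4/3}\;J=4-\sum_{j\ge1}\frac{a^j}{j!}\int_0^1s^{j-3/2}(1-s)\,ds
=4\Big(1-\sum_{j\ge1}\frac{a^j}{j!\,(4j^2-1)}\Big).
\]
Since $e^a<9$ and $1+a+a^2/2>5.5$, the last sum is at most
\[
\frac a3+\frac{a^2}{30}+\frac{e^a-1-a-a^2/2}{35}<0.73+0.16+0.1<1.\qedhere
\]
\end{proof}

We now combine this with nondegeneracy. The bounds $\delta$ and $\Lambda$ enter only the constant.

\begin{theorem}\label{tube}
Let $u\in\mathcal S(\delta,\Lambda)$ be bounded, for instance $u=T(\phi)$ with $\phi\in U_{ad}^\circ$. For $\Omega'\Subset\Omega$ and $r>0$,
\[
\big|\{x\in\Omega':\dist(x,\Gamma(u))<r\}\big|\le Cr^{1/4},
\]
where $C$ depends on $n,\Omega',\Omega,\delta,\Lambda$ and $\sup|u|$. In particular, $\dim_H\Gamma(u)\le n-1/4$.
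\end{theorem}
\begin{proof}
Fix $\Omega'\Subset\Omega''\Subset\Omega$ and put $V=|u|^{3/8}$. By Theorem \ref{BV}, $|DV|(\Omega'')\le C$. Let $x_0\in\Gamma(u)$ with $B_{2r}(x_0)\subset\Omega''$, and let $M=\sup_{B_r(x_0)}|u|$. Lemma \ref{growth}(a) gives $M\ge\delta r^2/(2n)$, so
\[
|\nabla u|\le C(M/r+\Lambda r)\le CM/r\quad\text{in }B_{r/2}(x_0).
\]
By the local maximum principle \cite[Theorem 9.20]{GT}, applied to mollifications of $|u|$, the mean $\overline V$ of $V$ over $B_{2r}(x_0)$ is at least $c(n)M^{3/8}$. Since $u(x_0)=0$, we get $V\le\overline V/2$ in $B_{\theta r}(x_0)$ for some $\theta=\theta(n,\Lambda/\delta)>0$. Poincar\'e's inequality then gives
\[
|DV|(B_{2r}(x_0))\ge\frac cr\int_{B_{2r}(x_0)}|V-\overline V|\,dx\ge c\,r^{n-1}M^{3/8}\ge c\,r^{n-1/4}.
\]
For small $r$, a maximal $4r$-separated set of free boundary points within distance $r$ of $\Omega'$ therefore has at most $Cr^{1/4-n}$ elements. The balls of radius $5r$ around them cover the set in the statement.
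\end{proof}

\section{Approximation by Self-Similar Solutions}

\subsection{Construction of profiles}
We show that profiles realize, up to an arbitrarily small loss, the dimension of any set $Z(v)$ of dimension greater than $n-2$. Replacing pieces of a boundary by balls is an idea from \cite{JW}, also used recently in \cite{X3}. Repeating a finite configuration is the fractal approximation of \cite{CJ,Mak}. What we need in addition is a Laplacian lying between two positive constants.

\begin{proposition}\label{profile}
Let $v\ge0$ be subharmonic and $n-2<d<\dim_HZ(v)$. Then there is a profile whose zero set has Hausdorff dimension at least $d$.
\end{proposition}
\begin{proof}
Fix $s$ with $d<s<\dim_HZ(v)$. Take $N=N(n,1/2)$ from Lemma \ref{slow}, and choose $\eps,\theta\in(0,1)$ with
\begin{equation}\label{param}
d\big(1+(2N+1)\eps\big)\le s-\eps,\qquad (1-\theta)^3(1+\eps/2)>1+\theta .
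\end{equation}

\emph{Step 1: normalization.} Let $\zeta\in C_c^\infty(B_{3/4})$ equal $1$ in $B_{1/2}$, and take $r_*\in(0,1/2)$ so small that $|x|^2-r_*^2\zeta$ is subharmonic. Frostman's lemma \cite{Mat} gives a probability measure $\sigma$ with compact support $E\subset Z(v)$ and $\sigma(\overline B_t(x))\le C_1t^s$ for all $x,t$. After a similarity, a restriction and renormalization of $\sigma$, and multiplication of $v$ by a constant, we may assume that $v$ is defined and at most $1/2$ in $B_1$, and that $E\subset B_{r_*/2}$.

Replace $v$ by $\max(v,|x|^2-r_*^2\zeta)$ in $B_1$ and by $|x|^2$ outside. This does not change $v$ in $B_{r_*}$. Now $v$ is subharmonic in $\R^n$ and equals $|x|^2$ for $|x|\ge3/4$.

\emph{Step 2: choice of a scale.} By Harnack's inequality there is $A=A(n,\theta)>2$ such that every positive harmonic function $h$ in $B_{A/2}$ satisfies $|h/h(0)-1|\le\theta$ in $\overline B_1$. Each point of $E$ lies in infinitely many of the sets
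\[
E_k=\Big\{x\in E:\sup_{B_{2^{-k}}(x)}v>2^{-k(2+\eps)}\Big\}.
\]
By the Borel--Cantelli lemma, $\sigma(E_k)\ge k^{-2}$ for infinitely many $k$. We take such a $k$, as large as needed, and put $r=2^{-k}$, $R=Ar$.

A maximal $r$-separated subset of $E_k$ splits into at most $C(n,A)$ subsets which are $3R$-separated. One of them, $\{x_j\}$, satisfies $\sum\sigma(\overline B_r(x_j))\ge ck^{-2}$. Define $\rho_j$ by $\sigma(\overline B_r(x_j))=C_1\rho_j^s$. Then, with $c$ independent of $k$,
\begin{equation}\label{mass}
0<\rho_j\le r,\qquad\sum_j\rho_j^s\ge ck^{-2}.
\end{equation}

\emph{Step 3: replacement by balls.} Fix $j$ and let $B=B_R(x_j)$. Let $h\ge v$ be the Poisson integral of $v$ in $B$, and put $h_0=h(x_j)$. By the choice of $A$, $h_0\ge r^{2+\eps}/2$. Let $G$ be the Green function of $B$ with singularity $\Phi$, let $\nu$ be the normalized restriction of $\sigma$ to $\overline B_r(x_j)$, and let $G\nu$ be its Green potential.

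Every ball of radius $t$ has $\nu$-measure at most $\min(1,(t/\rho_j)^s)$. Since $s>n-2$, the potential $G\nu$ is continuous and $G\nu\le L$, where
\[
L=\frac{s\,\rho_j^{2-n}}{s+2-n}\quad(n\ge3),\qquad L=\log\frac{2R}{\rho_j}+\frac1s\quad(n=2).
\]
The function $h-v$ is superharmonic and nonnegative, and on $\supp\nu$ it equals $h\ge(1-\theta)h_0$. The minimum principle in $B\setminus\supp\nu$ gives $h-v\ge(1-\theta)h_0\,G\nu/L$. For $|x-x_j|\ge R/2$, the choice of $A$ also gives $G\nu(x)\ge(1-\theta)G(x,x_j)$. Therefore the subharmonic function
\[
V=h-(1-\theta)^3\,\frac{h_0}{L}\,G(\cdot,x_j)
\]
satisfies
\begin{equation}\label{sandwich}
v\le\theta h+(1-\theta)v\le V\le h\qquad\text{for }R/2\le|x-x_j|<R.
\end{equation}
Put $a=r^{2\eps}$. For large $k$, \eqref{sandwich} and Harnack's inequality give $V\ge c(n)\theta h_0>aR^2$ on $\partial B_{R/2}(x_j)$.

Put $t_j=\rho_j^{1+\eps}$. In $B_{t_j}(x_j)$, the function $G(\cdot,x_j)$ is at least
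\[
\rho_j^{2-n}\big(\rho_j^{-\eps(n-2)}-1\big)\quad(n\ge3),\qquad
\log\frac R{\rho_j}+\eps\log\frac1{\rho_j}\quad(n=2).
\]
For large $k$, uniformly in $j$, this exceeds $(1+\eps/2)L$, because $\rho_j\le r$ and $R\le1$. Since $h\le(1+\theta)h_0$ in that ball, \eqref{param} shows that $V<0$ there.

For each $j$, replace $v$ by $\max(V,a|x-x_j|^2)$ in $B_{R/2}(x_j)$ and by $V$ in the rest of $B$. Call the result $v_1$. Near $\partial B$ it lies between $v$ and the Poisson modification of $v$, by \eqref{sandwich}. So at points of $\partial B$ it is upper semicontinuous and satisfies the sub-mean value inequality. Thus $v_1\ge0$ is subharmonic in $\R^n$. It equals $|x|^2$ for $|x|\ge3/4$ and $a|x-x_j|^2$ in $B_{t_j}(x_j)$.

\emph{Step 4: smoothing.} Let $v_2$ be the mollification of $v_1$ at scale $\tau$, plus $\tau(1+|x|^2)$. Then $v_2>0$ and $\Delta v_2>0$. In the open set $O=\{|x|>3/4\}\cup\bigcup_jB_{t_j}(x_j)$ we have $\Delta v_1\ge2na$, and $v_2\to v_1$ in $C^2_{loc}(O)$ as $\tau\to0$. Choose a smooth $0\le\xi\le1$ supported in $O$ and equal to $1$ on $\{|x|\ge7/8\}\cup\bigcup_jB_{t_j/2}(x_j)$. For small $\tau$, the function $\xi v_1+(1-\xi)v_2$ is smooth, has positive Laplacian, and is positive except at the points $x_j$.

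In $B_{t_j/2}(x_j)$, multiply it by $m(x-x_j)$, where $m$ comes from Lemma \ref{slow} with $\kappa=1/2$, $\rho=t_j/2$ and $b=1/a$. The Laplacian stays positive, since $\Delta(m|x|^2)\ge(2n-2)m$. The resulting function $W_0$ equals $|x-x_j|^2$ in $B_{2\ell_j}(x_j)$, where
\[
\ell_j=\tfrac14t_ja^N\ge\tfrac14\rho_j^{1+(2N+1)\eps}.
\]
By \eqref{param} and \eqref{mass}, $\sum\ell_j^d\ge4^{-d}r^{-\eps}\sum\rho_j^s\ge c\,2^{k\eps}k^{-2}\ge1$ for large $k$.

\emph{Step 5: iteration.} Let $S_j(x)=x_j+\ell_jx$. Define $W_{i+1}=\ell_j^2\,W_i\circ S_j^{-1}$ in each $S_j(B_1)$, and $W_{i+1}=W_0$ elsewhere. The pieces fit smoothly, and every Hessian matrix of $W_i$ is a Hessian matrix of $W_0$. So $|D^2W_i|\le C$ and $\Delta W_i\ge c>0$, uniformly in $i$. The sequence converges uniformly. Its limit vanishes on the attractor $K$, and near any other point it is a rescaled copy of a positive part of $W_0$. The limit is thus a profile, and $\dim_HK\ge d$.
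\end{proof}

\subsection{Properties of $\dd_n$}
We can now connect free boundaries with \eqref{dn}.

\begin{theorem}\label{equal}
We have
\[
\dd_n=\sup_v\dim_HZ(v)=\sup_W\dim_H\{W=0\},
\]
where $v$ ranges over nonnegative subharmonic functions on open subsets of $\R^n$, and $W$ over profiles.
\end{theorem}
\begin{proof}
A ball and the function $x_1^+$ show that the first two numbers are at least $n-1$. By Proposition \ref{profile}, the second is at most the third.

Let $D$ be a bounded domain and $\omega$ its harmonic measure with pole $y$. The function $v=\Phi(\cdot-y)-\Phi*\omega$ is nonnegative, is subharmonic away from $y$, and vanishes on $\partial D$ outside a polar set \cite{AG}. Polar sets have dimension at most $n-2$. Testing $\Delta v=c(n)\omega$ with a cutoff gives $\omega(B_r(x))\le Cr^{n-2}\sup_{B_{2r}(x)}v$ for $x\in\partial D$ and small $r$. So $E(D)\setminus Z(v)$ is polar, and the first number is at most the second.

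Finally, let $W$ be a profile with zero set $K$. We must show that $\dim_HK\le\dd_n$, and may assume $\dim_HK>n-2$. The set $D=B_2\setminus K$ is connected, and $H_0(x)=\omega^x(K)$ is positive in $D$ because $K$ is not polar. Let $S$ be a composition of the maps $S_j$, with ratio $r$, and let $H(x)=\omega^x(S(K))$. Since $S(D)\subset D$, we have $H\ge H_0\circ S^{-1}\ge c$ on $S(B_{3/2}\setminus B_1)$.

Apply Green's formula to $H$ and $W$ in $B_{3/2}$, with the images of $\overline B_{3/2}$ under all compositions of length $i$ removed. On the boundary of a removed ball of radius $t$ we have $H\le1$, $|\nabla H|\le C/t$, $W=t^2$ and $|\nabla W|=2t$. These spheres contribute at most $C(\sum\ell_j^n)^i$, which tends to $0$. Fix $y\in\partial B_{3/2}$. By Harnack's inequality and the gradient estimate, the outer sphere contributes at most $CH(y)$. Hence
\[
c\,r^n\le\int_{B_{3/2}\setminus K}H\,\Delta W\,dx\le C\,\omega^y(S(K)),
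\]
with constants independent of $S$. Each $x\in K$ lies in sets $S(K)\subset B_{2r}(x)$ with $r$ arbitrarily small. Thus $K\subset E(D)$.
\end{proof}

Each bound for $\dd_n$ can now be proved in whichever description suits it.

\begin{theorem}\label{bounds}
For $n\ge2$ we have $n-2/3\le\dd_n\le n-1/4$. Moreover $\dd_2\le1+2\gamma$, and hence $\dd_2<3/2$ by {\rm(F3)}.
\end{theorem}
\begin{proof}
Theorem \ref{tube}, applied to profiles, gives $\dd_n\le n-1/4$.

For the lower bound take $D$ and $f$ from (F1). Let $v=-\log|f^{-1}|$ in $D$ and $v=0$ outside; it is subharmonic away from $f(0)$. If $\xi$ is as in (F1) and $0<\eps<1/2$, then for small $t$
\[
|f((1-t)\xi)-f(\xi)|\le Ct^{1/2-\eps},\qquad v\big(f((1-t)\xi)\big)\ge t .
\]
So $f(\xi)\in Z(v)$, and $\dim_HZ(v)\ge4/3$. Regarding $v$ as a function of $n$ variables gives $\dd_n\ge n-2/3$.

Now let $W$ be a planar profile with zero set $K$. Let $\widetilde W=W$ in $\mathbb D$ and $\widetilde W=1+2\log|z|$ outside. This function is subharmonic and Lipschitz. Fix $\eps>0$, let $r$ be small, and let $z_1,\dots,z_M\in K$ be $4r$-separated. The discs $B_{2r}(z_j)$ are disjoint and lie in $\mathbb D$. Put $k=\lceil r^{-2-\eps}\rceil$ and $\rho=k^{-1/2}$, so that $M\le k$ and $\rho\le r$.

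By Lemma \ref{growth}(a), there are $y_j\in\overline B_r(z_j)$ with $W(y_j)\ge cr^2$. Applying (F2) to $\varphi(\zeta)=k\widetilde W(y_j+\zeta/k)$, we obtain entire functions $Q_j$ with
\[
Q_j(y_j)=e^{kW(y_j)},\qquad|Q_j(z)|\le C(1+k|z-y_j|)^3e^{k\widetilde W(z)}.
\]
They are polynomials of degree at most $2k+3$. Consider $Q=k^{-5}\sum_j\pm Q_j$. Since $kW\le C$ in $B_\rho(z_j)$, we have $|Q|\le1$ there for small $r$. Changing the $j$th sign changes $Q(y_j)$ by at least $2k^{-5}\exp(cr^{-\eps})\ge4$. Averaging over the signs, we find a choice for which $|Q(y_j)|\ge2$ for at least $M/2$ indices $j$.

Take such an index, and a regular value $t\in(1,2)$ of $|Q|$. By the maximum principle, the component of $\{|Q|<t\}$ containing $B_\rho(z_j)$ is bounded by a single Jordan curve. This curve has diameter at least $2\rho$ and meets the segment $[z_j,y_j]$, so its length in $B_{2r}(z_j)$ is at least $\rho$. The coarea formula gives
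\[
\frac{M\rho}{10}\le\int_{\mathbb D}\frac{|Q'|}{1+|Q|^2}\,dx\le Ck^{\gamma+\eps}.
\]
Thus $M\le Cr^{-(2+\eps)(1/2+\gamma+\eps)}$. As $\eps$ is arbitrary, $\dim_HK\le1+2\gamma$.
\end{proof}

\section{Existence of Controls with a Large Free Boundary}

We return to fixed data $\Omega,f_\pm,g$. The next proposition shows that one degenerate zero lets the controller reproduce, locally and up to a factor, any nonnegative subharmonic function of class $C^{1,1}$. The difficulty is to respect the upper bound in \eqref{range} when both phases accumulate at that zero.

\begin{proposition}\label{insert}
Suppose that $u(x_0)=|\nabla u(x_0)|=0$ for some $u\in T(U_{ad}^\circ)$ and $x_0\in\Omega$. Let $q\in C^{1,1}_{loc}(\R^n)$ be nonnegative and subharmonic. Then there are $\phi'\in U_{ad}$ and $y\in\Omega$ such that $T(\phi')$ is a nonzero multiple of $q(\cdot-y)$ near $y$. If $\Delta q$ has a positive lower bound, then $\phi'$ can be taken in $U^\circ_{ad}$.
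\end{proposition}
\begin{proof}
We may assume that $x_0\in\Gamma(u)$. Otherwise $\{u=0\}$ has nonempty interior. As $\Omega$ is connected and $u\not\equiv0$, this interior has a boundary point in $\Omega$, which we take for $x_0$. By translation, and since \eqref{range} is invariant under $u\mapsto-u$, we may also assume $x_0=0\in\partial\{u>0\}$.

Write $u=T(\phi)$ with $-f_-+\delta\le\phi\le f_+-\delta$. Then \eqref{range} holds and $F\ge2\delta$. Take $C_0,r_0$ from Lemma \ref{growth}(b). For $r\le r_0$, to be chosen in Step 3, put $u_r(x)=r^{-2}u(rx)$.

\emph{Step 1: separating the phases.} Fix $0\le\eta\in C_c^\infty(B_{1/4})$ with $\eta(0)>0$ and $|\Delta\eta|\le\delta/2$. Fix $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$, $\zeta=1$ in $B_{1/2}$, and
\[
|\nabla\zeta|^2\le C_2\,\zeta(1-\zeta),\qquad|\Delta\zeta|\le C_2 .
\]
For example, $\zeta=\sin^2(\pi\zeta_0/2)$ with a standard cutoff $\zeta_0$. Put $\tau=\delta/(2C_2)$ and
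\[
w=(|u_r|-\eta)^+,\qquad X=e^{-w/\tau},\qquad\tilde u=\sgn(u_r)\big(w-\tau\zeta(1-X)\big).
\]
The last bracket is nonnegative, and $\tilde u=u_r$ near $\partial B_1$.

We claim that $\tilde u$ is a $C^{1,1}$ function of $(x,u_r)$. Outside $\overline B_{1/4}$ this holds because $\sgn(s)(1-e^{-|s|/\tau})$ is $C^{1,1}$. In $B_{1/2}$ it holds because $w-\tau(1-e^{-w/\tau})$ vanishes to second order at $w=0$. Hence $\tilde u\in W^{2,p}(B_1)$, and $\Delta\tilde u=0$ a.e.\ in $\{w=0\}$. In $\{w>0\}$ we have $\Delta w\ge\delta/2$, and
\begin{align*}
\sgn(u_r)\Delta\tilde u&=(1-\zeta X)\Delta w+X\Big(\frac\zeta\tau|\nabla w|^2-2\nabla\zeta\cdot\nabla w\Big)-\tau(1-X)\Delta\zeta\\
&\ge(1-\zeta X)\frac\delta2-C_2\tau\big(X(1-\zeta)+1-X\big)=0 .
\end{align*}
Since $|\nabla u_r|\le C_0$ in $B_1$, the first line also gives $|\Delta\tilde u|\le\Lambda'$, with $\Lambda'$ independent of $r$.

\emph{Step 2: inserting $q$.} Choose a ball $B=B_\rho(y)$ with $\overline B\subset\{0<u_r<\eta\}$, so that $\tilde u=0$ in $B$. Let $\xi\in C_c^\infty(B)$ equal $1$ in $B_{\rho/2}(y)$, and put $V=u_r-\eps\,\xi\,\Phi(\cdot-y)$. For small $\eps,\mu>0$ we have $\Delta V\ge\delta/2$ in $B\setminus\{y\}$ and $V\ge2\mu$ in $B\setminus B_{\rho/2}(y)$.

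Let $q_1$ be a positive multiple of $q(\cdot-y)$ with $q_1\le\mu$ in $B$. Let $\Theta$ be smooth and convex, with $\Theta(s)=s^+$ for $|s|\ge\mu$. Define
\[
u^*=q_1+\Theta(V-q_1)\ \text{ in }B,\qquad u^*=u_r\ \text{ in }B_1\setminus B .
\]
Then $u^*\ge0$ in $B$, $u^*=u_r$ near $\partial B$, and $u^*=q_1$ near $y$. In $B$,
\[
\Delta u^*=(1-\Theta')\Delta q_1+\Theta'\Delta V+\Theta''|\nabla(V-q_1)|^2
\]
is bounded and at least $\min(\Delta q_1,\delta/2)$.

Choose $t\in(0,1)$ with $t|\Delta u^*|\le1$ in $B_1$, and put $\hat u=tu^*+(1-t)\tilde u$. This function equals $tu^*$ in $B$, has the sign of $u_r$ outside $B$, and equals $u_r$ near $\partial B_1$. Therefore
\begin{equation}\label{hat}
c\le\sgn(\hat u)\Delta\hat u\le\Lambda'+1\quad\text{a.e.\ in }\{\hat u\ne0\},
\end{equation}
where $c\ge0$, and $c>0$ if $\Delta q$ has a positive lower bound.

\emph{Step 3: restoring the upper bound.} Fix $0<b\le1/e$ with $b(\Lambda'+1)\le\delta$. Take $m$ from Lemma \ref{slow} with this $b$, outer radius $r_0$ and $\kappa=\delta/(4C_0)$. Then $|\Delta(mu)-m\Delta u|\le\delta m/2$, so
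\[
b\delta/2\le\sgn(u)\Delta(mu)\le F-\delta/2\quad\text{a.e.\ in }\{u\ne0\}.
\]
Neither $b$ nor $m$ depends on $r$, so we may now choose $r$ with $m=b$ in $B_r$. Put $u'=b\,r^2\hat u(\cdot/r)$ in $B_r$ and $u'=mu$ elsewhere. The two formulas agree near $\partial B_r$, and $u'=u$ near $\partial\Omega$. By \eqref{hat}, $bc\le\sgn(u')\Delta u'\le\delta\le F-\delta$ a.e.\ in $B_r\cap\{u'\ne0\}$. Lemma \ref{reach} provides the control $\phi'$.

Near $ry$, the state $u'$ is a positive multiple of $q((\cdot-ry)/r)$. Since $r$ does not depend on $q$, we obtain the statement by carrying out Step 2 with $q(r\,\cdot)$ in place of $q$.
\end{proof}

We can now solve Problem (D) in terms of $\dd_n$.

\begin{theorem}\label{main}
For given $\Omega,f_\pm,g$, exactly one of the following holds.
\begin{itemize}
\item[(i)] Every $u\in T(U^\circ_{ad})$ has $\nabla u\ne0$ on $\{u=0\}$, so that $\Gamma(u)$ is a nonempty $C^1$ hypersurface.
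\item[(ii)] We have
\[
\sup_{\phi\in U^\circ_{ad}}\dim_H\Gamma(T(\phi))=\dd_n\in\Big[n-\frac23,\ n-\frac14\Big],
\]
and $\Gamma(T(\phi))$ has positive Lebesgue measure for some $\phi\in U_{ad}$.
\end{itemize}
Case {\rm(i)} occurs if $0\in\Omega$ and $g=Ax_1$ with $A$ large. Case {\rm(ii)} occurs whenever $\max_{\partial\Omega}|g|$ is small enough in terms of $\Omega$ and $f_\pm$.
\end{theorem}
\begin{proof}
The two cases exclude each other by Theorem \ref{bounds}. By \eqref{incl} and Theorem \ref{equal}, the supremum never exceeds $\dd_n$.

Suppose that (i) fails, so that Proposition \ref{insert} applies. Take $q=W(x_*+\cdot)$, where $W$ is a profile and $x_*$ is a point of its zero set $K$. Every neighborhood of $x_*$ contains a similar copy of $K$. So we obtain $\phi'\in U^\circ_{ad}$ with $\dim_H\Gamma(T(\phi'))\ge\dim_HK$. By Theorem \ref{equal}, the supremum equals $\dd_n$.

Next, take a planar Jordan curve of positive area with a density point at the origin. Let $G$ be the Green function of its exterior with pole at infinity, extended by zero; it is continuous and subharmonic. Let $q_j$ be a radial mollification of $(G-1/j)^+$, at a scale so small that $q_j=0$ on $\{G=0\}$. For small enough $c_j>0$, the series $q=\sum c_jq_j$ converges in $C^2_{loc}$, and $\{q>0\}=\{G>0\}$. The boundary of this set is the given curve. Regarding $q$ as a function on $\R^n$ and applying Proposition \ref{insert}, we get a free boundary of positive measure.

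If $g=Ax_1$, then $u-Ax_1$ vanishes on $\partial\Omega$ and its Laplacian is bounded by $\sup F$. Its gradient is thus bounded independently of $A$ and $\phi$, which gives (i) for large $A$. Finally, $|T(0)|\le\max_{\partial\Omega}|g|$ by subharmonicity. If this maximum is small, Lemma \ref{growth}(a) forces $T(0)$ to vanish in a ball, so (i) fails.
\end{proof}

\section{Conclusion}
Problem (D) has only two possible values, $n-1$ and $\dd_n$. The second occurs exactly when some strictly admissible control produces a degenerate zero. No sequence of strictly admissible controls brings the dimension of the free boundary close to $n$, although controls without a margin can give it positive measure.

We have not found the numerical value of $\dd_n$. By Theorem \ref{equal}, that is equivalent to a problem on harmonic measure. Our fractal examples consist of one-phase points, and we do not know whether the common boundary of the two phases can be as large. We also leave open whether such free boundaries occur for minimizers of the functional in \cite{BK} with smooth $f_\pm$ and a positive control cost.

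\end{document}
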